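# Node-level Invariant Learning without Stable Causal Patterns: A Sharp Depth Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-environment Intra-class Alignment (CIA) has been shown to recover the causal predictor in a linear model of node-level distribution shift. That guarantee concerns population risks and uses labeled environments. It also assumes that all nodes of a class have the same aggregated causal feature. We determine when these requirements can be dropped.

Let labels be generated from causal features at depth $k$, and spurious features from labels at depth $m$. If $k\neq m$, a few convex programs, which we call **Localized Residual Contrast (LRC)**, recover the causal predictor from one realization of one large connected bounded-degree graph with $N$ nodes. The squared error has the optimal order $1/N$. The causal features may be any well-conditioned design, the depths and the mixing of the features are unknown, and one environment suffices. If $k=m$, no learner has such a guarantee, however many labeled environments it sees. A variant of LRC then still attains the optimal rate unless the causal features mimic an explicit Gaussian family. For multivariate features and general causal filters, we give a necessary and sufficient condition for recovery.

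## 1 INTRODUCTION

A node predictor generalizes out of distribution (OOD) if it relies on the causes of the label and ignores features whose relation to the label can change. On graphs this selection is difficult. Samples are coupled by message passing, the depth of the causal pattern is unknown, and environment labels are rarely recorded.

The paper *Improved Invariant Learning for Node-level Out-of-distribution Generalization on Graphs*, cited below as [IIL], studies this problem in a linear causal model. It gives failure cases for IRMv1 (Arjovsky et al., 2020) and VREx (Krueger et al., 2021). Its main positive result, Proposition 3.4, states that CIA learns the causal predictor. The same result appears in Wang et al. (2024).

Both versions rest on a *stability assumption*. In the form of [IIL, Assumption 3.1], the aggregated causal feature takes a single value on each class, across all environments. As [IIL] notes, real causal features vary within a class, alignment then collapses them, and the environment labels that CIA needs are usually missing. Its remedy, LoRe-CIA, has no recovery guarantee.

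We ask whether the causal predictor can be learned in this model without stability and without environment labels. The answer depends on the two depths. Our contributions are:

1. We show that alignment needs stability for every choice of nonnegative pair weights. When a *depth condition* fails, we show that every learner needs some extra assumption on the causal features (Section 3.2).
2. We propose LRC, which constrains how a node's residual correlates with the features and labels of nearby nodes (Section 4).
3. We prove that LRC recovers the causal predictor from one graph whenever the depth condition holds, in any dimension and under unknown linear mixing. The condition is therefore necessary and sufficient. In the model of [IIL] it reads $k\ne m$, and our rate is optimal (Section 5.1).
4. For $k=m$, we obtain the optimal rate whenever the causal features are separated from the family used in the impossibility proof (Section 5.2).

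| | [IIL], Wang et al. (2024) | This paper |
|---|---|---|
| Causal features | stable within each class | any well-conditioned design |
| Environments | at least two, labeled | one or more, unlabeled |
| Data | population risks | one sample of one graph |
| Features | two, in separate channels | any dimension, unknown mixing |
| Causal filter | $A^k$ | polynomial in $A$ |
| Additional requirements | none stated | depth condition (necessary), moment bounds, a graph condition |

## 2 PROBLEM FORMULATION

We observe a graph on $N$ nodes, features $X\in\mathbb R^{N\times d}$ and labels $Y\in\mathbb R^N$. Each node $v$ belongs to a hidden environment $e(v)$. Let $A$ be the symmetrically normalized adjacency matrix with self-loops, written $\tilde A$ in [IIL]. It is symmetric and $\|A\|\le1$. We write
$$\langle U,V\rangle=U^\top V/N,\qquad \|U\|_N^2=\|U\|_F^2/N,\qquad \tau(Q)=\operatorname{tr}(Q)/N .$$

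Our predictors are the linear GNNs of depth at most $L$:
$$f_w=\sum_{p=0}^L A^pXw_p,\qquad w=(w_0,\dots,w_L),\quad w_p\in\mathbb R^d .$$
The goal is to estimate the causal weights $w^*$ defined below. This controls the OOD error. On any test graph with $N'$ nodes and any test features $X'$,
$$\|f_{w}-f_{w^*}\|_{N'}^2\le (L+1)\,\|X'\|_{N'}^2\,\|w-w^*\|^2 .$$

## 3 THE THEORETICAL MODEL AND ITS LIMITS

### 3.1 MODEL SETUP

The causal features $X_1\in\mathbb R^{N\times d_1}$ are a fixed matrix. The labels, the spurious features $X_2\in\mathbb R^{N\times d_2}$ and the observed features are
$$Y=f^*+n,\qquad f^*=\sum_{p=0}^LA^pX_1\beta_p,\qquad X_2=A^mY\gamma^\top+\mu+\xi,\qquad X=[X_1,X_2]\,S. \tag{1}$$
Here $1\le m\le L$, the matrix $S$ is invertible, and row $v$ of $\mu$ is an environment mean $\mu^{e(v)}$. The entries $n_v$ and the rows $\xi_v$ are centered and mutually independent, with $\operatorname{Var}(n_v)=\sigma^2$ and $\operatorname{Cov}(\xi_v)=\Sigma^{e(v)}$.

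The causal weights are $w_p^*=S^{-1}(\beta_p,0)$, so that $f_{w^*}=f^*$. Concept shift corresponds to $\gamma\neq0$. Covariate shift corresponds to $\gamma=0$ and is treated in Appendix A.

**Assumption 3.1.** *(Bounded scales)* For a known $B\ge1$:

(i) The quantities $\|X_1\|_N$, $\|\beta_p\|$, $\|\gamma\|$, $\|\mu^e\|$, $\|S\|$, $\|S^{-1}\|$, $\mathbb E n_v^4$ and $\mathbb E\|\xi_v\|^4$ are at most $B$. Also $\sigma^2\ge1/B$ and $\Sigma^e\succeq I/B$, and either $\gamma=0$ or $\|\gamma\|\ge1/B$.

(ii) $\|\sum_pA^pX_1u_p\|_N\ge\|u\|/B$ for all $u=(u_0,\dots,u_L)$.

**Remark.**

1. We call the case $d_1=d_2=1$, $\beta_p=\mathbf 1_{p=k}$, $\gamma=1$ the *scalar model*. The model of [IIL] is the scalar model with $S=I$ and no edges between environments. Its term $n_2+\epsilon^e$, with $\epsilon^e$ i.i.d. within an environment, is our $\mu+\xi$. Its optimal parameters $\Theta^*$ represent the predictor $f^*=A^kX_1$.
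2. Part (ii) is the usual design condition of least squares. An oracle that was given $X_1$ would need it to estimate $\beta$. It places no restriction on the diversity within a class.

The following condition decides whether $w^*$ can be learned.

**Definition 3.2.** *(Depth condition)* The depth condition holds if $\beta_m\in\operatorname{span}\{\beta_p:p\ne m\}$. In that case we take $B$ large enough that $\beta_m=\sum_{p\ne m}c_p\beta_p$ with $\sum_p|c_p|\le B$.

In words, no causal direction acts on the label through the filter $A^m$ alone. In the scalar model this means $k\ne m$.

### 3.2 FAILURE CASES WITHOUT STABILITY

#### 3.2.1 FAILURE CASE OF ALIGNMENT

In the theoretical GNN of [IIL], the aligned representation is the prediction itself. With distance $|\cdot|^\alpha$, $\alpha>0$, the penalties of CIA and LoRe-CIA have the form
$$\mathcal P(f)=\mathbb E\sum_{v,v'}\omega_{vv'}|f_v-f_{v'}|^\alpha ,$$
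where the weights $\omega_{vv'}\ge0$ depend on the graph, the labels and the environments. Stability makes $\mathcal P(f^*)=0$. The following elementary fact formalizes the collapse observed in [IIL].

**Proposition 3.3.** *(Alignment needs stability)* If $0<\mathcal P(f^*)<\infty$, then $f^*$ does not minimize $\mathcal P$. Moreover, for no $\lambda>0$ is $f^*$ a local minimizer of $\mathbb E\|Y-f\|_N^2+\lambda\mathcal P(f)$.

The proof is in Appendix B.1. Removing the stability assumption therefore requires a different objective.

#### 3.2.2 FAILURE CASE OF EVERY LEARNER

**Theorem 3.4.** *(The depth condition is necessary)* Suppose that $\gamma\ne0$ and that the depth condition fails. Fix any graph, any environments and any means $\mu^e$, and let $n$ and $\xi$ be standard Gaussian. Then there are a Gaussian law for $X_1$ and an invertible matrix $R$, with $R$ depending only on $(\beta,\gamma,m)$, such that $(X,Y)$ has the same law under $S=I$ and under $S=R$.

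For every estimator $\hat w$, even one that knows $\beta,\gamma,m$ and all environment labels, one of these two models gives
$$\Pr\Big(\|\hat w-w^*\|\ge\frac{\|\gamma\|}{1+2\|\gamma\|^2}\Big)\ge\frac12 .$$

The proof is in Appendix B.2. There we also check that, on the graphs covered by our positive results and for bounded means, these instances satisfy Assumption 3.1 with probability $1-O(1/N)$. In the scalar model, the indistinguishable laws are
$$X_1\sim\mathcal N\big(P_t^{-1}\mu,\ \sigma^2P_t^{-1}\big),\qquad P_t=tI-A^{2m},\quad t>1. \tag{2}$$

**Remark.** On a disjoint union of cliques, including the graph with no edges, $A^k=A^m$ for all $k,m\ge1$. Theorem 3.4 then applies whatever the depths are. So some condition on the graph is also needed.

## 4 LOCALIZED RESIDUAL CONTRAST: AN OBJECTIVE WITHOUT CLASSES OR ENVIRONMENTS

### 4.1 SIGNED LOCAL WEIGHTS

Like LoRe-CIA, we compare each node with nodes a few hops away. Our weights are signed, and they depend only on the graph.

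Choose a set $V_0$ of *anchor* nodes. For each anchor $v$, choose a *window* $U_v\ni v$ and vectors $z_{v,0},\dots,z_{v,3L}\in\mathbb R^N$ supported on $U_v$ such that
$$\mathbf 1^\top z_{v,j}=0,\qquad (A^iz_{v,j})_v=\mathbf 1_{i=j}\qquad(0\le i,j\le 3L). \tag{3}$$
The first equation cancels a locally constant environment mean. The second isolates one depth. With $\mathbf e_v$ the standard basis vector, put
$$M_j=\frac N{|V_0|}\sum_{v\in V_0}z_{v,j}\mathbf e_v^\top,\qquad\text{so that}\qquad \tau(A^iM_j)=\mathbf 1_{i=j}. \tag{4}$$

**Assumption 4.1.** *(Bounded local weights)* The absolute row sums and column sums of each $M_j$ are at most $B$. In particular, $\|M_j\|\le B$.

**Proposition 4.2.** *(Local weights exist)* If some node is at distance $3L+1$ from $v$, then (3) has a solution whose window is a shortest path. Suppose the graph has maximum degree $\Delta$, and at least $\theta N$ nodes lie in components with more than $(\Delta+1)^{3L}$ nodes. Then Assumption 4.1 holds with $B$ depending only on $\Delta,L,\theta$.

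The proof is in Appendix B.3.

Let $\eta$ be the fraction of anchors whose window meets more than one environment. With path windows, $\eta=0$ in the model of [IIL], for any number of environments. Allowing $\eta>0$ lets hidden environments share a connected graph. Appendix B.2 shows that the environment means cannot be left completely unrestricted.

### 4.2 THE PROPOSED OBJECTIVE

The causal residual is $n$. For every fixed matrix $Q$,
$$\mathbb E\langle Y,Qn\rangle=\sigma^2\tau(Q),\qquad \mathbb E\langle X,Qn\rangle=h^*\,\tau(A^mQ),\qquad h^*=\sigma^2S^\top(0,\gamma). \tag{5}$$
We ask a candidate residual $r_w=Y-f_w$ to show the same pattern. Let
$$\mathcal Q=\{A^i,\ A^iM_j:\ 0\le i\le L,\ 0\le j\le3L\},$$
and fix a tolerance $\varepsilon>0$. For each guess $q\in\{1,\dots,L\}$ of $m$, solve
$$
\begin{aligned}
\mathsf P(q):\quad \min_{\|w\|_\infty\le B^2,\ s\in\mathbb R,\ h\in\mathbb R^d}\ &\|r_w\|_N^2\\
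\text{s.t.}\quad &|\langle Y,Qr_w\rangle-s\,\tau(Q)|\le\varepsilon,\\
&\|\langle X,Qr_w\rangle-h\,\tau(A^qQ)\|_\infty\le\varepsilon\qquad\text{for all }Q\in\mathcal Q .
\end{aligned} \tag{6}
$$
This is a convex quadratic program whose size does not depend on $N$.

Let $\mathcal F$ be the set of feasible $q$, and let $(w^{(q)},s^{(q)},h^{(q)})$ be any minimizer of $\mathsf P(q)$. Program $q$ proposes that label noise enters the features at depth $q$ in direction $h^{(q)}$. We select the predictor that makes the least use of the directions proposed by the other programs:
$$\hat m\in\arg\min_{q\in\mathcal F}\ \max_{q'\in\mathcal F\setminus\{q\}}\big|h^{(q')\top}w^{(q)}_{q'}\big|,\qquad \hat w=w^{(\hat m)}. \tag{7}$$
An empty maximum is $0$, and $\hat w=0$ if $\mathcal F$ is empty.

We also define an optional *refit*. Let $\hat V$ be spanned by the left singular vectors of $[\hat w_p]_{p\ne\hat m}$ with singular value at least $1/(4B^3)$. Let $\tilde w$ be the least squares fit subject to $w_p\in\hat V$ for all $p$.

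## 5 RECOVERY GUARANTEES

From now on $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $B,L,d$.

### 5.1 LRC RECOVERS THE CAUSAL PREDICTOR

**Theorem 5.1.** *(The depth condition is sufficient)* Let $\gamma\ne0$, and let Assumptions 3.1 and 4.1 and the depth condition hold. If $\varepsilon,\eta\le c$, then with probability at least $1-C/(N\varepsilon^2)$:

(a) $\hat m=m$ and $\|\hat w-w^*\|^2\le C(\varepsilon+\eta)$.

(b) If every causal direction affects the label, in the sense that $\sum_p\beta_p\beta_p^\top\succeq I/B$, then $\|\tilde w-w^*\|^2\le C(\varepsilon+\eta)^2$.

(c) If the condition in (b) holds and $d_2=1$, then $\|\hat w-w^*\|^2\le C\varepsilon^2$.

The proof is in Appendices B.4 and B.5. Take $\eta=0$ and let $\varepsilon\to0$ with $N\varepsilon^2\to\infty$. Theorems 3.4 and 5.1 then show that, under concept shift, **$w^*$ can be estimated consistently, uniformly over well-conditioned causal features and mixings, if and only if the depth condition holds.**

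Taking $\varepsilon^2=C/(N\alpha)$ in (c) gives the counterpart of [IIL, Proposition 3.4].

**Corollary 5.2.** *(Scalar model, $k\neq m$)* Let Assumptions 3.1 and 4.1 hold, with $\eta\le c$, $\alpha\in(0,1)$ and $N\ge C/\alpha$. Then with probability at least $1-\alpha$,
$$\|\hat w-w^*\|^2\le \frac{C}{N\alpha}.$$

The order $1/N$ is optimal even when $X_1$ and $S$ are known. For Gaussian $n$, replacing $\beta$ by $(1+N^{-1/2})\beta$ leaves the law of $X_2$ given $Y$ unchanged. The two data laws then have KL divergence $\|f^*\|_N^2/(2\sigma^2)=O(1)$, and Le Cam's two-point bound applies.

We explain the mechanism in the scalar model with $q=m$. The noise terms $n=Y-A^kX_1$ and $\mu+\xi=X_2-A^mY$ are linear in the data. Hence the constraints in (6) determine how both correlate with a feasible residual, although the learner observes neither. The model determines these correlations too. Comparing the two answers for $\mu+\xi$ shows that spurious weight can only sit at depth $m$. Comparing them for $n$ shows that it can only sit at depth $k$. If $k\ne m$, it must vanish.

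### 5.2 THE CASE OF EQUAL DEPTHS

In the scalar model with $k=m$, define
$$\kappa=\inf_{t\in\mathbb R}\ \max_{Q\in\mathcal Q}\Big|\big\langle X_1,\ QA^m(P_tX_1-\mu)\big\rangle-\sigma^2\tau(A^mQ)\Big| . \tag{8}$$
Under the law (2), the expression inside the absolute value has mean zero for every $Q$. Thus $\kappa$ measures how far the local second moments of $X_1$ are from those of the impossible family.

**Theorem 5.3.** *(Recovery away from the impossible family)* Consider the scalar model with $k=m$, under Assumptions 3.1 and 4.1. Add the constraints $h^\top w_p=0$, $0\le p\le L$, to each program $\mathsf P(q)$. If $\varepsilon,\eta\le c$ and $\kappa\ge C\varepsilon$, then with probability at least $1-C/(N\varepsilon^2)$,
$$\hat m=m,\qquad\|\hat w-w^*\|^2\le C\varepsilon^2.$$

The proof is in Appendix B.6.

**Remark.**

1. If $X_1$ has i.i.d. entries with positive variance and finite fourth moment, then $\kappa$ is bounded away from zero with probability tending to one (Appendix B.6).
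2. The added constraints are bilinear, so these programs are not convex. They have only $2L+5$ variables.
3. The true parameters satisfy the added constraints, so the proof of Theorem 5.1 applies unchanged to this variant. One estimator therefore covers both $k\ne m$ and $k=m$.

## 6 RELATED WORK

### 6.1 INVARIANT LEARNING ON GRAPHS

The model, the two types of shift and the idea of comparing nearby nodes come from [IIL]. CIA itself adapts MatchDG (Mahajan et al., 2021). Wang et al. (2024) add a PAC-Bayesian error bound that motivates localized alignment, but their recovery theorem still uses stability and environment labels.

EERM (Wu et al., 2022) generates environments adversarially. IENE (Yang et al., 2024) infers them, and proves identification under conditions on the inferred partition. CGRL (Lu et al., 2026) derives a variational objective for deconfounding. Lin et al. (2022) and Chen et al. (2023) show that invariant learning without environment information is impossible without further assumptions. Our results locate this boundary exactly within model (1), and our positive result uses no variation between environments.

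### 6.2 IDENTIFICATION FROM DEPENDENT SAMPLES

The idea that dependence between samples can reveal causal structure is not ours. Arbour et al. (2016) use neighbor aggregation to orient a dependence between two observed variables. Sample dependence also drives second-order source separation (Belouchrani et al., 1997) and its use in causal discovery (Kumbasar et al., 2026).

The ingredients of (6) come from spatial econometrics. These are powers of the adjacency matrix as instruments (Kelejian & Prucha, 1998), quadratic moments with trace conditions (Kelejian & Prucha, 1999; Lee, 2007), and local differencing together with linear independence of matrix powers (Bramoullé et al., 2009). Those works start from covariates that are known to be exogenous. Here the exogenous features are unknown and are mixed with effects of the label. The depth condition, the identities of Lemma B.3 and the matching impossibility result are, to our knowledge, new.

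## 7 CONCLUSION

In the linear model of node-level shift, stable causal patterns and environment labels can both be dropped exactly when the depth condition holds. One graph then suffices, and in the model of [IIL] the rate is optimal.

The results rely on linear mechanisms, independent node noise and Assumption 4.1. When stability and environment labels are available, the CIA result also addresses graphs and equal-depth instances that ours exclude. Our constants are not optimized, and we report no experiments. We do not know whether the slower rate in Theorem 5.1(a) is optimal when some causal directions do not affect the label.

## REFERENCES

[IIL] *Improved Invariant Learning for Node-level Out-of-distribution Generalization on Graphs.* Manuscript.

D. Arbour, K. Marazopoulou, D. Jensen. Inferring causal direction from relational data. UAI, 2016.

M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2020.

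A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso, E. Moulines. A blind source separation technique using second-order statistics. IEEE Trans. Signal Processing, 1997.

Y. Bramoullé, H. Djebbari, B. Fortin. Identification of peer effects through social networks. J. Econometrics, 2009.

Y. Chen, Y. Bian, K. Zhou, B. Xie, B. Han, J. Cheng. Does invariant graph learning via environment augmentation learn invariance? NeurIPS, 2023.

H. Kelejian, I. Prucha. A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. J. Real Estate Finance and Economics, 1998.

H. Kelejian, I. Prucha. A generalized moments estimator for the autoregressive parameter in a spatial model. International Economic Review, 1999.

D. Krueger et al. Out-of-distribution generalization via risk extrapolation (REx). ICML, 2021.

C. E. Kumbasar, E. E. Kumbasar, T. Adali. Sample dependence-aware blind source separation for linear causal discovery. arXiv:2610.06656, 2026.

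L.-F. Lee. GMM and 2SLS estimation of mixed regressive, spatial autoregressive models. J. Econometrics, 2007.

Y. Lin, S. Zhu, L. Tan, P. Cui. ZIN: When and how to learn invariance without environment partition? NeurIPS, 2022.

B. Lu, L. Yang, T. Li, K. Zhang. CGRL: Causal-guided representation learning for node-level out-of-distribution generalization. arXiv:2603.24304, 2026.

D. Mahajan, S. Tople, A. Sharma. Domain generalization using causal matching. ICML, 2021.

Q. Wang, Y. Wang, Y. Wang, X. Ying. Dissecting the failure of invariant learning on graphs. NeurIPS, 2024. arXiv:2411.02847.

Q. Wu, H. Zhang, J. Yan, D. Wipf. Handling distribution shifts on graphs: An invariance perspective. ICLR, 2022.

H. Yang, X. Pei, K. Yuan. IENE: Identifying and extrapolating the node environment for out-of-distribution generalization on graphs. arXiv:2406.00764, 2024.

## A THE COVARIATE SHIFT CASE

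The learner does not need to know which type of shift occurs.

**Proposition A.1.** *(LRC under covariate shift)* Let $\gamma=0$, let Assumptions 3.1 and 4.1 hold, and let $\varepsilon\le c$. Then $\|\hat w-w^*\|^2\le C\varepsilon^2$ with probability at least $1-C/(N\varepsilon^2)$. Neither the depth condition nor a bound on $\eta$ is required.

The proof is in Appendix B.7.

## B PROOFS

### B.1 Proof of Proposition 3.3

We have $\mathcal P(0)=0<\mathcal P(f^*)$. At $f=tf^*$ the penalized risk equals
$$\sigma^2+(1-t)^2\|f^*\|_N^2+\lambda t^\alpha\mathcal P(f^*).$$
Its derivative at $t=1$ is $\lambda\alpha\mathcal P(f^*)>0$. ∎

### B.2 Proof of Theorem 3.4

**Coordinates.** Since the depth condition fails, some linear functional maps $\beta_p$ to $\mathbf 1_{p=m}$ for all $p$. Change the basis of the causal features so that this functional is the first coordinate. Rotate the spurious features so that $\gamma=(g,0,\dots,0)$ with $g=\|\gamma\|$.

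Let $x$ be the first column of $X_1$. Draw the other columns as independent standard Gaussian vectors and condition on them. Write $f_0$ for their contribution to $f^*$. Let $z$ and $\mu'$ be the first columns of $X_2$ and $\mu$, divided by $g$. Then
$$Y=A^mx+f_0+n,\qquad z\mid (x,Y)\sim\mathcal N(A^mY+\mu',\,g^{-2}I).$$
The other columns of $X_2$ are independent of $(x,z,Y)$.

**The symmetry.** For $t>1$, draw $x\sim\mathcal N\big(P_t^{-1}(\mu'+A^mf_0),P_t^{-1}\big)$. Up to a constant, $-2$ times the log density of $(x,z,y)$ is
$$
\begin{aligned}
&x^\top P_tx-2x^\top(\mu'+A^mf_0)+\|y-f_0-A^mx\|^2+g^2\|z-A^my-\mu'\|^2\\
&\quad=t\|x\|^2+g^2\|z\|^2-2(x+g^2z)^\top(A^my+\mu')+\psi(y)\\
&\quad=\frac{t\|x+g^2z\|^2+g^2\|tx-z\|^2}{1+tg^2}-2(x+g^2z)^\top(A^my+\mu')+\psi(y),
\end{aligned}
$$
where $\psi$ does not depend on $(x,z)$. Consider the linear involution
$$x'=x-\frac{2g^2(tx-z)}{1+tg^2},\qquad z'=z+\frac{2(tx-z)}{1+tg^2}. \tag{9}$$
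It fixes $x+g^2z$ and negates $tx-z$, so it preserves the law. Extend it by the identity on the other columns. This defines $R=R^{-1}$ such that $([X_1,X_2]R,Y)$ and $([X_1,X_2],Y)$ have the same law.

**The separation.** Under $S=I$, the weight $w_m^*$ vanishes on the last $d_2$ observed columns. Under $S=R$, the causal predictor is $A^mx'+f_0$, with (9) applied to the observed columns. Its weight on the last $d_2$ columns has norm $2g/(1+tg^2)$. Take $t=2$. No estimate is within less than $g/(1+2g^2)$ of both targets, which proves the claim. ∎

**Admissibility.** Suppose that Assumption 4.1 holds and that the means are bounded. The mean of $X_1$ is then bounded in $\|\cdot\|_N$. Its covariance, as a vector in $\mathbb R^{Nd_1}$, lies between two positive multiples of $I$ that do not depend on $N$.

By (10) below, the expected Gram matrix of $[X_1,\dots,A^LX_1]$ is bounded below. By the variance computation of Lemma B.1, its entries have variance $O(1/N)$. So Assumption 3.1 holds with probability $1-O(1/N)$ for a large enough constant $B$. Averaging over $X_1$, every estimator fails with probability at least $1/2-O(1/N)$ for some fixed admissible $X_1$.

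**Unrestricted means.** Take the scalar model with $k-m$ even and $A$ invertible, and put $\Lambda=A^{k-m}\succ0$. Let every node be its own environment. For small $g>0$, draw independently
$$x\sim\mathcal N\big(0,(t\Lambda-A^{2k})^{-1}\big),\qquad\mu\sim\mathcal N\big(0,(g^2\Lambda)^{-1}-I\big).$$
With $z=X_2$, the exponent becomes $tx^\top\Lambda x+g^2z^\top\Lambda z-2(x+g^2z)^\top A^ky+\psi(y)$, and (9) preserves it. So completely unrestricted hidden means can destroy identification even when $k\ne m$.

### B.3 Proof of Proposition 4.2

Let $T=3L$, and let $v=v_0,\dots,v_{T+1}$ be a shortest path. The entry $(A^i)_{vv_t}$ lies in $[0,1]$. It vanishes for $t>i$, and it is at least $(\Delta+1)^{-i}$ for $t=i$.

The second equation in (3) is therefore an invertible triangular system for the entries of $z_{v,j}$ at $v_0,\dots,v_T$. It does not involve $v_{T+1}$. Choose the entry at $v_{T+1}$ to make the sum zero. All entries are bounded in terms of $\Delta$ and $L$.

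A ball of radius $T$ has at most $(\Delta+1)^T$ nodes, so every node of a larger component can be an anchor. Hence $N/|V_0|\le1/\theta$. Each window has $T+2$ nodes, and each node lies in at most $(\Delta+1)^{T+1}$ windows. This bounds the column sums and the row sums. ∎

### B.4 Three Lemmas

Let $\mathcal E$ be the event that every entry of $\langle U,QV\rangle$ is within $\varepsilon$ of its mean, for all $Q\in\mathcal Q$ and all $U,V$ of the form $A^iW$ with $0\le i\le L$ and $W\in\{Y,X,X_1,X_2,n,\xi,\mu\}$.

**Lemma B.1.** $\Pr(\mathcal E)\ge1-C/(N\varepsilon^2)$.

*Proof.* Each column of $U$ or $V$ is a deterministic vector of norm $O(\sqrt N)$ plus a bounded number of terms $K\chi$. Here $\|K\|\le C$, and $\chi$ is $n$ or a column of $\xi$. An entry of $U^\top QV$ is thus a constant plus a bounded number of linear and bilinear forms in the noise. The linear forms have variance $O(N)$.

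In a bilinear form $\chi^\top K\chi'$, the diagonal terms are independent. The off-diagonal terms for different unordered pairs of nodes are uncorrelated. The fourth moment bounds therefore give variance at most $C\|K\|_F^2\le CN$. Chebyshev's inequality and a union bound finish the proof. ∎

From now on we work on $\mathcal E$, with $\varepsilon\le c$. Three consequences will be used throughout.

- By (5), the point $(w^*,\sigma^2,h^*)$ is feasible for $\mathsf P(m)$.
- By linearity, $\langle U,Qr_w\rangle$ is within $O(\varepsilon)$ of its mean at fixed $w$, simultaneously for all $\|w\|_\infty\le B^2$.
- At a feasible point of $\mathsf P(q)$, the constraint for $Q=M_q$ gives $h=\langle X,M_qr_w\rangle+O(\varepsilon)=O(1)$.

For a weight vector $u$, write $Su_p=(a_p,b_p)$ with $a_p\in\mathbb R^{d_1}$ and $b_p\in\mathbb R^{d_2}$. Put $\rho_p=\gamma^\top b_p$. We set $b_p$, $\rho_p$ and $\beta_p$ to zero for $p\notin\{0,\dots,L\}$.

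**Lemma B.2.** For every $u$,
$$c\|u\|^2\le\|f_u\|_N^2\le C\|u\|^2,\qquad \langle n,f_u\rangle=\sigma^2\sum_p\rho_p\,\tau(A^{p+m})+O(\varepsilon\|u\|).$$

*Proof.* The upper bound and the second claim follow from $\mathcal E$ and (5).

For a polynomial $\pi$ of degree at most $L$ with coefficients $\pi_j$, equation (4) and Cauchy–Schwarz give
$$|\pi_j|=|\tau(\pi(A)M_j)|\le B\,\tau(\pi(A)^2)^{1/2}. \tag{10}$$
Since $n$ and $\xi$ are independent and centered,
$$\mathbb E\|f_u\|_N^2\ge\|\mathbb Ef_u\|_N^2+\mathbb E\Big\|\sum_pA^p\xi b_p\Big\|_N^2 .$$
The last term is at least $B^{-1}\sum_{l=1}^{d_2}\tau\big((\sum_pb_{p,l}A^p)^2\big)$, which is at least $c\|b\|^2$ by (10). Assumption 3.1(ii) gives $\|\mathbb Ef_u\|_N\ge\|a\|/B-C\|b\|$. Together these give $\mathbb E\|f_u\|_N^2\ge c\|u\|^2$. On $\mathcal E$, the empirical value differs from its mean by $O(\varepsilon\|u\|^2)$. ∎

For a feasible point $(w,s,h)$, let $a,b,\rho$ refer to $w$, and put
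$$r=r_w,\qquad\delta=\|w-w^*\|\le C,\qquad (h_1,h_2)=S^{-\top}h.$$
The vectors $w$ and $w-w^*$ have the same $b$ and $\rho$. The feature constraints in (6) give
$$\langle X_i,Qr\rangle=h_i\,\tau(A^qQ)+O(\varepsilon),\qquad i=1,2. \tag{11}$$
If $\|r\|_N\le\|n\|_N$, then $\|f_{w-w^*}\|_N^2\le2\langle n,f_{w-w^*}\rangle$. In that case Lemma B.2 gives
$$\delta^2\le C\|\rho\|+C\varepsilon\delta. \tag{12}$$

The next lemma is the core of the argument. Let $\bar\Sigma$ be the average of $\Sigma^{e(v)}$ over the anchors, so that $I/B\preceq\bar\Sigma\preceq BI$.

**Lemma B.3.** For every $q$, every feasible point of $\mathsf P(q)$ satisfies $s=\sigma^2+O(\varepsilon)$ and
$$\sigma^2\rho_{j-m}=\beta_{j-q}^\top h_1+O(\varepsilon)\qquad(1\le j\le2L), \tag{13}$$
$$\bar\Sigma b_j=\sigma^2\gamma\,\mathbf 1_{j=m}-h_2\,\mathbf 1_{j=q}+O(\varepsilon+\sqrt\eta\,\delta)\qquad(0\le j\le L). \tag{14}$$

*Proof.* Substituting (1) gives
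$$r=\bar r+\Big(I-\sum_p\rho_pA^{p+m}\Big)n-\sum_pA^p\xi b_p, \tag{15}$$
where
$$\bar r=-\sum_pA^p\big(X_1(a_p-\beta_p)+\rho_pA^mf^*+\mu b_p\big),\qquad\|\bar r\|_N\le C\delta. \tag{16}$$

*The label noise.* We compute $\langle n,M_jr\rangle$ in two ways. By (15), (4) and $\mathcal E$,
$$\langle n,M_jr\rangle=\sigma^2(\mathbf 1_{j=0}-\rho_{j-m})+O(\varepsilon).$$
By $n=Y-\sum_pA^pX_1\beta_p$ and the constraints,
$$\langle n,M_jr\rangle=\langle Y,M_jr\rangle-\sum_p\beta_p^\top\langle X_1,A^pM_jr\rangle=s\,\mathbf 1_{j=0}-\beta_{j-q}^\top h_1+O(\varepsilon).$$
Since $m,q\ge1$, the case $j=0$ gives $s=\sigma^2+O(\varepsilon)$. The cases $j\ge1$ give (13).

*The spurious noise.* We now compute $\langle\mu+\xi,M_jr\rangle$ in two ways. Call an anchor *clean* if its window lies in one environment.

By (3), row $v$ of $M_j^\top\mu$ vanishes unless $v$ is an anchor that is not clean. Every row has norm at most $B^2$. Hence $\langle\mu,M_j\bar r\rangle=O(\sqrt\eta\,\delta)$. Next,
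$$\mathbb E\langle\xi,M_jA^p\xi\rangle=\frac1N\sum_{v\in V_0}\sum_{v'\in U_v}(A^p)_{vv'}(M_j)_{v'v}\,\Sigma^{e(v')} .$$
By (3), a clean anchor contributes $\mathbf 1_{j=p}\Sigma^{e(v)}/|V_0|$. Every other anchor contributes $O(1/N)$. The sum is therefore $\mathbf 1_{j=p}\bar\Sigma+O(\eta)$. With (15) and $\mathcal E$, this gives
$$\langle\mu+\xi,M_jr\rangle=-\bar\Sigma b_j+O(\varepsilon+\sqrt\eta\,\delta).$$
By $\mu+\xi=X_2-A^mY\gamma^\top$ and the constraints,
$$\langle\mu+\xi,M_jr\rangle=\langle X_2,M_jr\rangle-\gamma\langle Y,A^mM_jr\rangle=h_2\mathbf 1_{j=q}-s\gamma\,\mathbf 1_{j=m}+O(\varepsilon).$$
Comparing the two expressions proves (14). ∎

### B.5 Proof of Theorem 5.1

**Step 1: the program with the correct depth.** Let $(w,s,h)$ minimize $\mathsf P(m)$, and put $\zeta=\varepsilon+\sqrt\eta\,\delta$. By (14), $b_p=O(\zeta)$ for $p\ne m$. Taking $j=p+m$ in (13) gives
$$\sigma^2\rho_p=\beta_p^\top h_1+O(\varepsilon)\qquad(0\le p\le L). \tag{17}$$
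The depth condition then yields
$$\rho_m=\sum_{p\ne m}c_p\rho_p+O(\varepsilon)=O(\zeta).$$
So $\|\rho\|=O(\zeta)$. Since $w^*$ is feasible, (12) applies and gives $\delta^2\le C(\varepsilon+\sqrt\eta\,\delta)$. Therefore
$$\delta^2\le C(\varepsilon+\eta),\qquad \zeta\le C(\varepsilon+\eta). \tag{18}$$

**Step 2: selecting the depth.** Put $\omega=\sqrt{\varepsilon+\eta}$. From Step 1 we use only that $w^{(m)}=w^*+O(\omega)$. By Lemma B.2 and (5), this implies
$$h^{(m)}=\langle X,M_mn\rangle+O(\omega)=h^*+O(\omega).$$

Let $q\in\mathcal F\setminus\{m\}$, and let $b,\rho,h_1$ now refer to the minimizer of $\mathsf P(q)$. Equation (14) at $j=m$ gives $b_m=\sigma^2\bar\Sigma^{-1}\gamma+O(\omega)$. For small $\omega$, it follows that
$$h^{(m)\top}w^{(q)}_m=\sigma^2\rho_m+O(\omega)=\sigma^4\gamma^\top\bar\Sigma^{-1}\gamma+O(\omega)\ge c .$$
So the objective in (7) is at least $c$ at $q$.

The index $2q-m$ differs from both $m$ and $q$. Hence $\rho_{2q-m}=O(\omega)$, either by (14) or because the index is out of range. Equation (13) at $j=2q$ then gives $\beta_q^\top h_1=O(\omega)$. Therefore
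$$h^{(q)\top}w_q^{(m)}=h^{(q)\top}w^*_q+O(\omega)=\beta_q^\top h_1+O(\omega)=O(\omega).$$
This holds for every $q\in\mathcal F\setminus\{m\}$, so the objective in (7) is $O(\omega)$ at $m$. For small $\omega$ we get $\hat m=m$. With (18), this proves (a).

**Step 3: the refit.** Assume $\sum_p\beta_p\beta_p^\top\succeq I/B$. The depth condition and Cauchy–Schwarz give
$$\sum_{p\ne m}\beta_p\beta_p^\top\succeq \frac{I}{B(1+B^2)}.$$
So $[w^*_p]_{p\ne m}$ has column space $V=S^{-1}(\mathbb R^{d_1}\times\{0\})$, and its nonzero singular values are at least $1/(2B^3)$. By (a) and Weyl's inequality, $\dim\hat V=d_1$.

Every unit vector $y\in\hat V$ is a combination of the $\hat w_p$, $p\ne m$, with coefficient norm at most $4B^3$. Step 1 gave $b_p=O(\varepsilon+\eta)$ for these $p$. So the last $d_2$ coordinates of $Sy$ are $O(\varepsilon+\eta)$, and $y$ is within $O(\varepsilon+\eta)$ of $V$. Since the dimensions agree, every unit vector of $V$ is also within $O(\varepsilon+\eta)$ of $\hat V$.

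Let $w'$ be the blockwise projection of $w^*$ onto $\hat V$, so that $\|w'-w^*\|=O(\varepsilon+\eta)$. Put $u=\tilde w-w'$. Its blocks lie in $\hat V$, so its vector $\rho$ has norm $O((\varepsilon+\eta)\|u\|)$. The normal equations and Lemma B.2 give
$$c\|u\|^2\le\|f_u\|_N^2=\langle f_u,\ n+f_{w^*-w'}\rangle\le C(\varepsilon+\eta)\|u\| .$$
This proves (b).

**Step 4: one spurious feature.** Assume also that $d_2=1$. We first show, without using the depth condition, that every feasible point of $\mathsf P(m)$ satisfies
$$\delta\le C(\varepsilon+\|\rho\|). \tag{19}$$
Since $|\gamma|\ge1/B$, we have $\|b\|\le B\|\rho\|$. Equation (17) holds at every feasible point and gives $h_1=O(\varepsilon+\|\rho\|)$. By (11) with $Q=A^i$, together with (15) and $\mathcal E$,
$$\langle A^iX_1,\bar r\rangle=O(\varepsilon+\|\rho\|)\qquad(0\le i\le L).$$
By (16), this says
$$\sum_p\langle A^iX_1,A^pX_1\rangle(a_p-\beta_p)=O(\varepsilon+\|\rho\|).$$
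By Assumption 3.1(ii), the Gram matrix on the left has a bounded inverse. This proves (19).

For the minimizer, Step 1 gave $\|\rho\|=O(\zeta)$. Hence $\delta\le C\varepsilon+C\sqrt\eta\,\delta$. For small $\eta$ this gives $\delta\le2C\varepsilon$, which proves (c). ∎

### B.6 Proof of Theorem 5.3

Since $h^{*\top}w_p^*=0$, the true parameters remain feasible. Consider any feasible point of the modified program $\mathsf P(m)$. In the scalar model $b_p=\rho_p$, so (17) and (19) give
$$b_p=O(\varepsilon)\ \ (p\ne m),\qquad h_1=\sigma^2\rho_m+O(\varepsilon),\qquad\delta\le C(\varepsilon+|\rho_m|).$$

We compute the risk in two ways. By the constraints, including $h^\top w_p=0$,
$$\|r\|_N^2=\langle Y,r\rangle-\sum_pw_p^\top\langle X,A^pr\rangle=s+O(\varepsilon)=\sigma^2+O(\varepsilon).$$
By $r=n-f_{w-w^*}$ and Lemma B.2,
$$\|r\|_N^2=\sigma^2-2\sigma^2\rho_m\tau(A^{2m})+O(\varepsilon+\delta^2).$$
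By (10), $\tau(A^{2m})\ge B^{-2}$. It follows that $|\rho_m|\le C_1(\varepsilon+\rho_m^2)$ for a constant $C_1$.

If $|\rho_m|\le1/(2C_1)$, then $|\rho_m|\le2C_1\varepsilon$, and so $\delta\le C\varepsilon$.

Suppose instead that $|\rho_m|>1/(2C_1)$. Then $|h_1|\ge c$. The added constraints read $h_1a_p+h_2b_p=0$, so $a_p=O(\varepsilon)$ for $p\ne m$. With $t=(1-a_m)/\rho_m$, equation (16) becomes
$$\big\|\bar r-\rho_mA^m(P_tX_1-\mu)\big\|_N=O(\varepsilon).$$
By (11) and $\mathcal E$, for all $Q\in\mathcal Q$,
$$\langle X_1,Q\bar r\rangle=\sigma^2\rho_m\,\tau(A^mQ)+O(\varepsilon).$$
Dividing by $\rho_m$ gives $\kappa\le C_2\varepsilon$ for a constant $C_2$. The hypothesis on $\kappa$ excludes this once its constant exceeds $C_2$.

Thus $\|w^{(m)}-w^*\|\le C\varepsilon$. Step 2 of Appendix B.5 now gives $\hat m=m$. ∎

**Independent causal features.** Let $X_1$ have i.i.d. entries from a fixed law with variance $\nu>0$ and finite fourth moment.

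For $Q=M_{3m}$, equation (4) and $\mathbf 1^\top M_{3m}=0$ show that the expression in (8) has mean $-\nu$ for every $t$. By the variance computation of Lemma B.1, it equals $-\nu+(1+|t|)\,O_P(N^{-1/2})$, uniformly in $t$.

For $Q=A^m$, the expression equals $t\|A^mX_1\|_N^2+O_P(1)$. By (10), $\|A^mX_1\|_N^2\ge\nu/B^2-o_P(1)$.

The first choice of $Q$ handles bounded $t$, and the second handles large $|t|$. Hence $\kappa\ge\nu/2$ with probability tending to one.

### B.7 Proof of Proposition A.1

Since $\gamma=0$, we have $h^*=0$. On $\mathcal E$, the point $(w^*,\sigma^2,0)$ is therefore feasible for every $\mathsf P(q)$. Every minimizer then satisfies (12) with $\rho=0$. So $\delta\le C\varepsilon$, whichever $q$ is selected. ∎
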